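# Optimally Competitive Algorithms for On-line Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line selection algorithm draws examples until it can name a nearly best hypothesis in a class of size $n$. We ask how close a single algorithm can come, on every distribution, to the best reliable algorithm designed for that distribution. The hypotheses may be arbitrarily correlated. Known bounds leave a factor of order $\ln n$. We show that, apart from lower-order terms, the optimal factor at confidence $1-\delta$ is $\Theta\big(1+\sqrt{\ln n/\ln(1/\delta)}\big)$, and that a simple holdout algorithm attains it. For every class of VC dimension $d$, the same holds with $d$ in place of $\ln n$, up to the square root of a logarithm. We also give a formula for the number of examples needed on each individual distribution. It is exact up to a constant factor and explicit additive terms.

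## 1. Introduction and Motivation

When a database is too large to be read in full, a prediction rule has to be chosen from a sample. A sample size fixed in advance must cover the worst case. It is therefore attractive to let the examples themselves determine when sampling ends.

Domingo, Gavaldà and Watanabe [DGW98] studied this idea for a class of $n$ simple hypotheses whose best member has an unknown accuracy $1/2+\gamma_0$. Their Adaptive Selection algorithm seeks a hypothesis of accuracy $1/2+\gamma_0/2$ using about $\ln(n/\delta)/\gamma_0^2$ examples. Racing algorithms [MM93, MSA08] also adapt to gaps and variances. Localized empirical process bounds [Kol06, KJKJ20] adapt to the correlations among hypotheses. Each of these exploits one more feature of the data, and one would like to know how much could still be saved by exploiting all of them.

To make this precise, let $N(D,\delta)$ be the least expected number of examples used on the distribution $D$ by any algorithm that errs with probability at most $\delta$ on every distribution. Such an algorithm may be designed with complete knowledge of $D$.

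The standard lower bound on $N(D,\delta)$ compares $D$ with one alternative distribution at a time. This method is sharp as $\delta\to0$ [Che59, GK16, DK19, DS26], but at a fixed confidence it leaves a gap of order $\ln n$. Fixed confidence has been studied for independent bandit arms sampled one at a time [SJR17], where the gap-entropy conjecture was recently settled [AKL26, YZZ26]. Hypotheses evaluated on the same example, however, are far from independent. For general classes, checking a proposed hypothesis to accuracy $\varepsilon$ is known to need $\Omega(\sqrt d/\varepsilon^2)$ examples [GRSY21, MS23]. That bound concerns a worst-case distribution and says nothing about a given one.

In this paper we compare finding a hypothesis with checking it on every distribution. Let $\Delta$ be the permitted loss of accuracy, which is $\gamma_0/2$ in the problem above. Write

$$L=\ln\frac1\delta,\qquad K=\min\Big\{\ln 2n,\ d\ln\frac2\Delta\Big\},\qquad \Lambda=\ln\ln\frac{16}\Delta .$$

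Our main result (Theorem 3.8) is that one algorithm, which knows nothing about $D$, uses

$$O\Big(\Big(1+\sqrt{K/L}+\Lambda/L\Big)\,N(D,\delta)+\frac{K+L+\Lambda}{\Delta}\Big)$$

examples on average. The last term grows like $1/\Delta$ rather than $1/\Delta^2$. In the problem of [DGW98] it can be omitted when the hypotheses are weak (Corollary 3.12). Conversely, for every class, every algorithm loses a factor $\Omega(1+\sqrt{d/L})$ on some distribution (Theorem 4.1). Thus the square root is optimal. On the way we determine $N(D,\delta)$ itself, up to a constant factor and additive terms (Theorems 3.4 and 3.5).

The main new step is a lower bound valid for every distribution. If samples of size $t$ are often misleading, we turn their fluctuations into alternative distributions that cannot be told from $D$ with much fewer than $t/\sqrt K$ examples.

Several tools are borrowed. We use Ingster's second moment method [IS03] and reverse hypercontractivity [MOS13], whose use in lower bounds goes back to [LHV20]. We use the exponential mechanism [MT07], and we study an example conditioned on the output of a stable algorithm, as in [JLN+20]. The stopping rule is an intersection-union test [Ber82].

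Section 2 fixes notation. Section 3 presents two algorithms, one designed for a given distribution and one that needs no knowledge. Section 4 examines the tightness of their bounds.

## 2. Preliminaries

Examples $z=(x,y)$ belong to a finite set $\Omega=X\times\{0,1\}$ of arbitrary size and are drawn independently. The class $H$ consists of $n$ functions $X\to\{0,1\}$ and has VC dimension $d\ge1$. Let $c_h(z)$ be 1 if $h(x)=y$, and 0 otherwise. We write $Q\varphi$ for the mean of a function $\varphi$ under a distribution $Q$, and $S\varphi$ for its average over a sample $S$. Throughout, $0<\delta\le1/10$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Fix $\rho\in[1/2,1]$ and a real number $\kappa$, and put $Z_{h,g}=\rho c_g+\kappa-c_h$. We call $h$ *good for* $Q$ if $QZ_{h,g}\le0$ for all $g\in H$. Two cases are of particular interest.

- The *relative criterion* $(\rho,\kappa)=(1/2,1/4)$ is that of [DGW98].
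- The *additive criterion* $(\rho,\kappa)=(1,-\varepsilon)$ is that of agnostic PAC learning.

A possibly randomized algorithm is *$\delta$-reliable* if, for every $Q$, the probability that it stops with an output not good for $Q$ is at most $\delta$. This applies also when no hypothesis is good for $Q$. We define $N=N(D,\delta)$ as the infimum, over these algorithms, of the expected number of examples under $D$.

Now fix $D$, and let $h_0$ be a most accurate hypothesis. Write $\langle\varphi,\psi\rangle=D(\varphi\psi)$ and $\|\varphi\|^2=\langle\varphi,\varphi\rangle$. Define

$$\Delta=(1-\rho)Dc_{h_0}-\kappa,\qquad a_g=Dc_{h_0}-Dc_g,\qquad \Delta_g=\Delta+\rho a_g=-DZ_{h_0,g}.$$

We assume $0<\Delta\le1$. The two criteria give $\Delta=\gamma_0/2$ and $\Delta=\varepsilon$, respectively. A hypothesis $h$ is good for $D$ exactly when $a_h\le\Delta$. Next let

$$Y_g=1+\frac{Z_{h_0,g}}{\Delta_g},\qquad U_h=\frac{c_h-c_{h_0}+a_h}{\Delta},\qquad V=\max_g\|Y_g\|^2 .$$

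Both $Y_g$ and $U_h$ have mean zero under $D$. The values of $Y_g$ lie in an interval of length $2/\Delta$, so $|Y_g|\le 2/\Delta$ and $V\le1/\Delta^2$. Substitution gives

$$Z_{h,g}=\Delta_g(Y_g-1)+a_h-\Delta U_h,\qquad U_h=\frac{\Delta_hY_h-\Delta Y_{h_0}}{\rho\Delta}. \tag{1}$$

If $h$ is good for $D$, then

$$\frac{\Delta_h+\Delta}{\rho\Delta}\le5,\qquad\text{and hence}\qquad \|U_h\|\le5\sqrt V. \tag{2}$$

Besides the Chernoff bounds, we use two known results.

**Theorem 2.1** (Empirical Bernstein bound [MP09, Theorem 4]). *Let $Z$ take values in an interval of length 2. Let $v$ be its unbiased sample variance on a sample $S$ of size $t\ge2$ from $Q$. For any $b>0$, with probability at least $1-2e^{-b}$,*

$$QZ\le SZ+\sqrt{2vb/t}+\frac{14b}{3(t-1)}.$$

**Theorem 2.2** (VC bounds). *Let $\eta=\Delta/1000$.*

*(a) If $S$ is a sample of size $t\ge CK/\Delta$ from $D$, then with probability at least $0.99$ we have $S(A)\le2D(A)+\eta$ for all sets $A=\{c_h=i,\ c_g=i'\}$ with $h,g\in H$ and $i,i'\in\{0,1\}$.*

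*(b) There is $G\subseteq H$ with $\ln|G|\le CK$ such that every $h\in H$ has some $g\in G$ with $D(c_h\ne c_g)\le\eta$.*

**Remark.** Part (a) is the relative deviation inequality [BBL05, Theorem 5.1] together with Sauer's lemma. Part (b) follows from Haussler's packing bound [Hau95], or by taking $G=H$ when $K=\ln 2n$.

## 3. On-line Selection Algorithms and Their Analysis

For each algorithm we prove reliability first and then bound the number of examples. Every round uses fresh examples.

### 3.1 Informed Selection Algorithm

We first define the quantity that sets the sample size. Call $f:\Omega\to\mathbb R$ *critical* if

$$Df=0,\qquad |f|\le1/8,\qquad \langle f,Y_g\rangle\ge1/2\ \text{ for some }g\in H.$$

Thus the distribution $(1+f)D$ goes at least halfway toward making $h_0$ a wrong answer. For a probability measure $\pi$ on functions, and independent $f,f'\sim\pi$, let

$$M(\pi,s)=\mathbb E\exp\big(s\langle f,f'\rangle\big).$$

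Define

$$T=T(D,\delta)=\max\{s\ge0:\ M(\pi,s)\le1/\delta\ \text{ for some $\pi$ on the critical functions}\},$$

with $T=0$ if there is no critical function.

We record some elementary properties. If $k_1,k_2$ are positive semidefinite kernels, then so is $e^{k_1}(e^{k_2}-1)$, by the Schur product theorem. Therefore

$$\mathbb E\,e^{k_1(f,f')}\le \mathbb E\,e^{k_1(f,f')+k_2(f,f')}. \tag{3}$$

In particular, $M(\pi,s)$ is nondecreasing in $s$.

The critical functions form a compact set. If it is nonempty, $\min_\pi M(\pi,s)$ is attained and is continuous in $s$. Every $\pi$ gives mass at least $1/n$ to some set $\{f:\langle f,Y_g\rangle\ge1/2\}$, so Jensen's inequality gives $M(\pi,s)\ge n^{-2}e^{s/(4V)}$. Hence $0<T<\infty$ and $\min_\pi M(\pi,T)=1/\delta$.

Jensen's inequality also shows, for $\pi$ on the critical functions and $k\ge1$, that

$$M(\pi,s)\le\delta^{-k}\ \Longrightarrow\ s\le kT(D,\delta). \tag{4}$$

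The first algorithm is given $D$ as a guess that may be wrong. Let $p$ be the smallest positive value of $D(z)$, and let $C_0$ be a sufficiently large absolute constant.

> **Algorithm** $\mathrm{IS}(D,\delta)$
>
> **for** $k=1,2,\dots$ **do**
>
> 1. $\delta_k\leftarrow\delta^{k+3}$; $T_k\leftarrow T(D,\delta_k)$; $\pi_k\leftarrow$ a minimizer of $M(\pi,T_k)$.
> 2. $t\leftarrow\lceil1800T_k+8\ln(1/\delta_k)/\Delta+C_0\ln(1/(p\delta_k))/p\rceil$; $\lambda\leftarrow20T_k/t$.
> 3. Draw $S=(z_1,\dots,z_t)$. Set $\ell\leftarrow\mathbb E_{f\sim\pi_k}\prod_i(1+\lambda f(z_i))$, or $\ell\leftarrow1$ if $T_k=0$.
> 4. **if** $\ell\le10$ and $|S(z)-D(z)|\le D(z)/16$ for all $z\in\Omega$ **then** output $h_0$ and stop.

**Theorem 3.1.** *$\mathrm{IS}(D,\delta)$ is $\delta/2$-reliable.*

**Proof.** Suppose that $h_0$ is not good for the true distribution $Q$. Then $QY_g>1$ for some $g$. We show that round $k$ produces an output with probability at most $20\delta_k$. This suffices, since $\sum_k20\delta_k\le\delta/2$.

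The round produces no output if an example falls outside the support of $D$. If $Q$ gives that event probability at least $\Delta/8$, an output has probability at most $e^{-t\Delta/8}\le\delta_k$.

Otherwise, replace $Q$ by its conditional distribution on the support of $D$. This can only increase the probability of an output, and it leaves $QY_g\ge3/4$. If now $|Q(z)-D(z)|>D(z)/8$ for some $z$, the Chernoff bound shows that the frequency test passes with probability at most $e^{-ctp}\le\delta_k$. In the remaining case $Q=(1+f)D$ with $f$ critical, and Lemma 3.2 below applies. ∎

**Lemma 3.2.** *Let $T=T(D,\delta)>0$, let $\pi$ minimize $M(\pi,T)$, and take $t\ge1800T$ and $\lambda=20T/t$. Put $\ell=\mathbb E_{f'\sim\pi}\prod_{i\le t}(1+\lambda f'(z_i))$. If $f$ is critical and the examples come from $Q=(1+f)D$, then $\Pr\{\ell\le10\}\le20\delta$.*

**Proof.** Moving a small amount of mass from $\pi$ to $f$ cannot decrease $M(\pi,T)$. Differentiating gives the usual condition for an equilibrium measure:

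$$\mathbb E_{f'\sim\pi}\,e^{T\langle f,f'\rangle}\ge M(\pi,T)=e^L .$$

Consequently there is $u\ge L/2$ such that the set $A=\{f':T\langle f,f'\rangle\ge u\}$ has $\pi(A)\ge e^{-2u}$. Otherwise the left side would be at most $e^{L/2}+\int_{L/2}^\infty e^{-u}du<e^L$.

For $f'\in A$ we have $u/T\le Qf'=\langle f,f'\rangle\le1/64$. Write

$$1+\lambda f'=(1+\lambda Qf')(1+\tilde f'),\qquad \tilde f'=\frac{\lambda(f'-Qf')}{1+\lambda Qf'}.$$

Then $Q\tilde f'=0$, $|\tilde f'|\le1/2$, and $(1+\lambda Qf')^t\ge e^{\lambda tu/(2T)}=e^{10u}$. Hence

$$\ell\ge e^{8u}\ell_A,\qquad\text{where }\ \ell_A=\mathbb E_{f'\sim\pi(\cdot|A)}\prod_i\big(1+\tilde f'(z_i)\big).$$

We apply Lemma 3.3 below under $Q$. Since $e^{\theta w}\le1+e^w$ for $0\le\theta\le1$, we may remove the denominators of the $\tilde f'$ to get

$$\mathbb E_Q[1/\ell_A]\le1+\pi(A)^{-2}\,\mathbb E_{f',f''\sim\pi}\exp\big(4t\lambda^2\,\mathrm{Cov}_Q(f',f'')\big).$$

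Because $Q\le\frac98D$, the kernel $\frac98\langle f',f''\rangle-\mathrm{Cov}_Q(f',f'')$ is positive semidefinite. Also $\frac98\cdot4t\lambda^2\le T$. By (3), the last expectation is at most $M(\pi,T)=e^L\le e^{2u}$.

Thus $\mathbb E_Q[1/\ell]\le e^{-8u}\cdot2e^{6u}\le2\delta$. Markov's inequality completes the proof. ∎

**Lemma 3.3.** *Let $\pi$ be a probability measure on functions with $Qf=0$ and $|f|\le1/2$. Put*

$$\ell=\mathbb E_{f\sim\pi}\prod_{i\le s}(1+f(z_i)),\qquad M=\mathbb E_{f,f'\sim\pi}\,e^{4sQ(ff')}.$$

*Under $Q^s$, every $\varphi\ge0$ satisfies $\mathbb E[\varphi\ell]\ge(\mathbb E\sqrt\varphi)^2/M$. In particular, $\mathbb E[1/\ell]\le M$, and $\mathbb E[\varphi\ell]\ge(\mathbb E\varphi)^2/M$ whenever $0\le\varphi\le1$.*

**Proof.** Obtain $z'$ from $z\sim Q^s$ by redrawing each coordinate independently with probability $1/2$. We first prove the following case of reverse hypercontractivity: for $\varphi,\psi\ge0$,

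$$\mathbb E[\varphi(z)\psi(z')]\ge(\mathbb E\sqrt\varphi)^2(\mathbb E\sqrt\psi)^2. \tag{5}$$

Let $s=1$. We may assume $\mathbb E\psi=1$, and we put $b=\mathbb E\sqrt\psi$. For $w\ge0$,

$$\frac2{1+w}=1-\frac{w-1}2+\frac{(w-1)^2}{2(1+w)}\le1-\frac{w-1}2+(\sqrt w-1)^2 .$$

Hence $\mathbb E[2/(1+\psi)]\le3-2b\le b^{-2}$. The left side of (5) equals $\mathbb E[\varphi(1+\psi)/2]$, so Cauchy–Schwarz gives (5).

For larger $s$, apply this case to the last coordinate. Then apply the induction hypothesis to $(\mathbb E_{z_s}\sqrt\varphi)^2$ and $(\mathbb E_{z_s}\sqrt\psi)^2$.

Now take $\psi=\mathbb E_{f\sim\pi}\prod_i(1+2f(z_i))\ge0$. It satisfies $\mathbb E[\psi(z')\mid z]=\ell(z)$, $\mathbb E\psi=1$, and

$$\mathbb E\psi^2=\mathbb E\big(1+4Q(ff')\big)^s\le M.$$

Hölder's inequality gives $1\le(\mathbb E\sqrt\psi)^2\,\mathbb E\psi^2$, so (5) proves the first claim. For the other two, take $\varphi=\ell^{-2}$, or use $\sqrt\varphi\ge\varphi$. ∎

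We turn to the number of examples.

**Theorem 3.4.** *Under $D$, the expected number of examples of $\mathrm{IS}(D,\delta)$, and hence $N(D,\delta)$, is at most*

$$C\Big(T+\frac L\Delta+\frac1p\ln\frac1{p\delta}\Big).$$

**Proof.** Under $D$ we have $\mathbb E\ell=1$, so $\ell\le10$ with probability at least $0.9$. The frequency test passes with probability at least $0.9$, by the Chernoff bound and a union bound over at most $1/p$ points. Thus round $k$ is reached with probability at most $5^{1-k}$. By (4), $T_k\le(k+3)T$, so this round costs $O(k)$ times the stated bound. ∎

The next theorem shows that no algorithm can avoid the term $T$.

**Theorem 3.5.** *$T(D,\delta)\le C\,(N(D,\delta)+L/\Delta)$.*

**Proof.** We may assume that critical functions exist, so that $V>0$. Consider a $\delta$-reliable algorithm with expected sample size $N'<\infty$ under $D$, and let $s=\lceil10N'+50VL\rceil$. We prove $T\le128s$. Lemma 3.6 below then gives the theorem.

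Let $E$ be the event that the algorithm stops within $s$ examples with an output good for $D$. Under $D$ it has probability at least $0.9-\delta\ge0.8$.

Take any $\pi$ on the critical functions and write $M=M(\pi,64s)$. Draw $f\sim\pi$ and run the algorithm on $Q_f=(1+4f)D$. By Lemma 3.3, $E$ has probability at least $0.64/M$ in this experiment.

The algorithm is not necessarily wrong on $E$, since it may choose among many good hypotheses according to the data. We show that this rarely helps. Suppose that $h$ is good for both $D$ and $Q_f$. Choose $g$ with $Q_fY_g\ge2$. By (1),

$$0\ge Q_fZ_{h,g}\ge\Delta-4\Delta\langle f,U_h\rangle .$$

So $f$ belongs to $B_h=\{f:\langle f,U_h\rangle\ge1/4\}$. Define

$$\ell_f=\prod_{i\le s}(1+4f(z_i)),\qquad w_h=\int_{B_h}\ell_f\,d\pi(f),\qquad \Xi=\mathbb E_{f,f'\sim\pi}\big[\ell_f\ell_{f'}e^{48s\langle f,f'\rangle}\big].$$

The probability that $E$ occurs with an output good for $Q_f$ is at most $\mathbb E_D\max_hw_h$. Here the maximum is over the hypotheses good for $D$.

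For such an $h$, (2) shows that every probability measure $\nu$ on $B_h$ satisfies

$$\mathbb E_{f,f'\sim\nu}\langle f,f'\rangle=\|\mathbb E_\nu f\|^2\ge\frac1{400V}.$$

Take $\nu$ proportional to $\ell_f\,d\pi$ on $B_h$. Jensen's inequality gives $w_h^2e^{0.12s/V}\le\Xi$, and therefore $w_h\le\delta^3\sqrt\Xi$. This holds for all such $h$ at once. Moreover,

$$\mathbb E_D\Xi=\mathbb E\big[(1+16\langle f,f'\rangle)^se^{48s\langle f,f'\rangle}\big]\le M .$$

Reliability now implies

$$0.64/M\le\delta+\delta^3\sqrt M .$$

If $M\le\delta^{-1/2}$, this gives $0.64\sqrt\delta\le2\delta$, which is false for $\delta\le1/10$. Hence $M(\pi,128s)\ge M^2>1/\delta$ for every $\pi$, and $T\le128s$. ∎

**Lemma 3.6.** *If $V\ge28/\Delta$, then $VL\le CN$. In all cases, $VL\le C(N+L/\Delta)$.*

**Proof.** Only the first statement needs proof. Choose $g$ with $\|Y_g\|^2=V$, and let $f=7Y_g/V$. Then $|f|\le1/2$ and $\|f\|^2=49/V$.

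Suppose that some $h$ is good for both $(1+f)D$ and $(1-f)D$. Then it is good for $D$, and for every $g'$,

$$|\langle f,Z_{h,g'}\rangle|\le-DZ_{h,g'}\le\Delta_{g'}.$$

Since $Z_{h_0,g}=Z_{h,g}+(Z_{h,h}-Z_{h,h_0})/\rho$, (2) yields the contradiction

$$7\Delta_g=\langle f,Z_{h_0,g}\rangle\le\Delta_g+5\Delta .$$

A reliable algorithm with expected sample size $N'$ stops within $s=\lfloor10N'\rfloor$ examples with $D$-probability at least $0.9$. For one of the two signs, it therefore stops within $s$ examples with an output not good for $(1\pm f)D$, with $D$-probability at least $0.45$. Lemma 3.3, applied to a point mass, gives $\delta\ge\frac15e^{-196s/V}$. Thus $196s/V\ge L-\ln5\ge0.3L$. ∎

**Remark.** The term containing $p$ in Theorem 3.4 serves only to exclude distributions with a large likelihood ratio against $D$. If reliability is required only when $|Q-D|\le D/8$, the test $\ell\le10$ suffices and $O(T)$ examples are enough. The lower bound uses reliability only when $|Q-D|\le D/2$.

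### 3.2 Holdout Selection Algorithm

The second algorithm receives no information about the distribution. It chooses a candidate on one sample and tests it on another. Its thresholds involve neither $n$ nor $d$.

> **Algorithm** $\mathrm{HS}(\delta)$
>
> **for** $j=1,2,\dots$ **do**
>
> 1. $t\leftarrow2^j$; $b\leftarrow\ln(2j(j+1)/\delta)$.
> 2. Draw samples $S$ and $S'$ of size $t$. Let $h$ maximize $Sc_h$.
> 3. For each $g\in H$, let $v_g$ be the unbiased sample variance of $Z_{h,g}$ on $S'$.
> 4. **if** $S'Z_{h,g}+\sqrt{2v_gb/t}+\dfrac{14b}{3(t-1)}\le0$ for all $g\in H$ **then** output $h$ and stop.

**Theorem 3.7.** *$\mathrm{HS}(\delta)$ is $\delta$-reliable.*

**Proof.** Condition on $S$ in round $j$. If $h$ is not good for the true distribution $Q$, fix one $g$ with $QZ_{h,g}>0$. By Theorem 2.1, the test for this $g$ passes with probability at most $\delta/(j(j+1))$. These bounds sum to $\delta$. ∎

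We now come to the main result.

**Theorem 3.8.** *For every $H$ and $D$, the expected number of examples used by $\mathrm{HS}(\delta)$ under $D$ is at most*

$$C\Big(1+\sqrt{\frac KL}+\frac\Lambda L\Big)N(D,\delta)+C\,\frac{K+L+\Lambda}\Delta .$$

**Proof.** Call a sample $S$ *misleading* if $\max_g|SY_g|>1/25$. Let $W$ be the largest $t$ for which a sample of size $t$ from $D$ is misleading with probability greater than $1/20$. Put $W=0$ if there is no such $t$. The law of large numbers shows that $W$ is finite.

Lemmas 3.9 and 3.10 below bound the expected number of examples by

$$C\Big[\big(1+\sqrt{K/L}\big)T+\frac K\Delta+\Big(V+\frac1\Delta\Big)(L+\Lambda)\Big].$$

By Theorem 3.5 and Lemma 3.6, both $T$ and $VL$ are at most $C(N+L/\Delta)$. Substituting these bounds and using $\sqrt{KL}\le K+L$ gives the result. ∎

**Lemma 3.9.** *The expected number of examples is at most $C[W+K/\Delta+(V+1/\Delta)(L+\Lambda)]$.*

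**Proof.** Consider a round with $t>W$ and $t\ge CK/\Delta$. With probability at least $0.89$, neither sample is misleading and $S'$ satisfies Theorem 2.2(a). Assume that this happens.

Since $Sc_h\ge Sc_{h_0}$, (1) gives

$$a_h\le\Delta\cdot SU_h\le\frac{\Delta_h+\Delta}{25\rho}\le\frac{4\Delta+a_h}{25}.$$

Hence $a_h\le\Delta/6$. By (1) and (2), for every $g$,

$$S'Z_{h,g}\le-\tfrac{24}{25}\Delta_g+\tfrac16\Delta+\tfrac15\Delta\le-\tfrac12\Delta_g,\qquad \mathrm{Var}_DZ_{h,g}\le36\Delta_g^2V .$$

The function $(Z_{h,g}-DZ_{h,g})^2$ is at most 4 and is constant on each of the four sets in Theorem 2.2(a). Therefore

$$v_g\le2\,S'(Z_{h,g}-DZ_{h,g})^2\le144\Delta_g^2V+32\eta .$$

It follows that all the tests pass if $t\ge C(V+1/\Delta)b$.

We have $V+1/\Delta\le2/\Delta^2$ and $b=O(L+\ln(1+\log_2t))$. So all the conditions on $t$ hold whenever $t\ge t_0$, where

$$t_0=C\big[W+K/\Delta+(V+1/\Delta)(L+\Lambda)\big].$$

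From then on, each round stops with probability at least $0.89$, while the cost only doubles from round to round. The expected total is $O(t_0)$. ∎

**Lemma 3.10.** *$W\le C\big(1+\sqrt{K/L}\big)T+CK/\Delta$.*

**Proof.** We may assume $W\ge CK/\Delta$ with $C$ large. With probability at least $1/25$, a sample $S$ of size $W$ is misleading and satisfies Theorem 2.2(a).

On this event, choose $h$ with $|SY_h|>1/25$, and let $g\in G$ approximate $h$ as in Theorem 2.2(b). Then $S(c_h\ne c_g)\le4\eta$. Consequently

$$|\Delta_g\,SY_g-\Delta_h\,SY_h|\le5\eta,\qquad \Delta_g\le\Delta_h+\eta,$$

and so $|SY_g|\ge1/30$. Hence there is a fixed sign $\sigma$ with

$$\Pr\{\max_{g\in G}\sigma\, SY_g\ge1/30\}\ge1/50 .$$

Apply Lemma 3.11 below to the functions $\sigma Y_g$, $g\in G$, with

$$t=W,\quad B=2/\Delta,\quad a=1/30,\quad \beta=1/50,\quad r=1/480 .$$

Here $k=\ln(200|G|)\le CK$, so the condition on $t$ holds. For $s=W\min\{1,\sqrt{L/k}\}$, the resulting measure satisfies $M(\pi,s)\le200e^{4L}\le\delta^{-7}$.

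Multiplying its functions by $60\sigma$ makes them critical and multiplies their inner products by $3600$. By (4), $s/3600\le7T$, which proves the lemma. ∎

The last lemma is the source of the square root. Its bound depends on $(s/t)^2$ rather than on $s/t$.

**Lemma 3.11.** *Let $\varphi_1,\dots,\varphi_m$ have mean zero under $D$, each taking values in an interval of length $B$. Let $a,\beta,r\in(0,1]$, $k=\ln(4m/\beta)$ and $t\ge16Bk/(ar)$. Suppose that a sample $S$ of size $t$ from $D$ satisfies $\Pr\{\max_jS\varphi_j\ge a\}\ge\beta$.*

*Then there is a probability measure $\pi$ on functions $f$ with $Df=0$, $|f|\le r$ and $\max_j\langle f,\varphi_j\rangle\ge a/4$, such that*

$$M(\pi,s)\le\frac4\beta\exp\Big(\frac{4ks^2}{t^2}\Big)\qquad\text{for }0\le s\le t .$$

**Proof.** Put $\theta=r/(4B)$. Given $S$, draw $J\in\{0,\dots,m\}$ with probabilities $q_j(S)$ proportional to $e^{\theta t\,S\varphi_j}$ for $j\ge1$, and to $e^{\theta ta/2}$ for $j=0$. Let $p_j=\Pr\{J=j\}$, and define

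$$f_j(z)=\frac{\mathbb E\,q_j(z,z_2,\dots,z_t)}{p_j}-1 .$$

By symmetry, each example has conditional distribution $(1+f_j)D$ given $J=j$. Thus $Df_j=0$, and

$$\mathbb E[S\psi\mid J=j]=\langle f_j,\psi\rangle\qquad\text{whenever }D\psi=0. \tag{6}$$

Changing one example changes $q_j$ by a factor of at most $e^{2\theta B}=e^{r/2}$. Hence $|f_j|\le r$.

When $\max_jS\varphi_j\ge a$ we have $q_0(S)\le1/2$, so $\Pr\{J\ne0\}\ge\beta/2$. The set $I=\{j\ge1:p_j\ge e^{-k}\}$ therefore has total probability at least $\beta/4$. Let $\pi$ be the distribution of $f_J$ given $J\in I$.

Fix $j\in I$. We have $\ln q_j(S)\le\theta t(S\varphi_j-a/2)$. Also $\mathbb E[\ln q_j(S)\mid J=j]\ge\ln p_j$, because relative entropy is nonnegative. By (6),

$$\langle f_j,\varphi_j\rangle\ge\frac a2-\frac k{\theta t}\ge\frac a4 .$$

It remains to bound $M(\pi,s)$. Let $D\psi=0$, $|\psi|\le1$ and $0\le s\le t$. Using (6), Jensen's inequality, and $e^w\le1+w+w^2$ for $|w|\le1$, we obtain

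$$\sum_jp_je^{s\langle f_j,\psi\rangle}\le\mathbb E\,e^{s\,S\psi}=\big(De^{s\psi/t}\big)^t\le e^{s^2\|\psi\|^2/t}. \tag{7}$$

We use (7) twice. First take $\psi=f_j$ and $s=t/2$, and keep only the $j$th term. This gives $\|f_j\|^2\le4k/t$ for $j\in I$. Next take $\psi=f_{j'}$ with $j'\in I$, and any $s\le t$. This gives

$$\mathbb E_{f\sim\pi}\,e^{s\langle f,f_{j'}\rangle}\le\frac4\beta\, e^{4ks^2/t^2}.$$

Averaging over $j'$ completes the proof. ∎

For weak hypotheses, the guarantee of Theorem 3.8 is purely multiplicative.

**Corollary 3.12.** *Under the relative criterion, if $0<\gamma_0\le\min\{1/250,\,1/\sqrt K\}$, then $\mathrm{HS}(\delta)$ uses at most $C(1+\sqrt{K/L}+\Lambda/L)\,N(D,\delta)$ examples on average.*

**Proof.** We have $V\ge\|Y_{h_0}\|^2=(1/4-\gamma_0^2)/\gamma_0^2\ge28/\Delta$. Lemma 3.6 gives $N\ge cL/\gamma_0^2$. Since $K/\gamma_0\le\sqrt K/\gamma_0^2$, the first term of Theorem 3.8 absorbs the second. ∎

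## 4. Evaluation of the Algorithms

Our evaluation is theoretical. Omitting constants, the additive terms and $\Lambda$, the bounds obtained so far are as follows.

| Algorithm | Examples under $D$ | Knowledge used |
|---|---|---|
| Any reliable algorithm | at least $T(D,\delta)$ | arbitrary |
| Informed Selection | at most $T(D,\delta)$ | $D$ |
| Holdout Selection | at most $(1+\sqrt{K/L})\,T(D,\delta)$ | none |

**1. The Tightness of the Square Root**

No algorithm can close the gap between the last two rows. The reason is the familiar difference between learning a distribution and testing it. The upper bound in the following theorem is the identity testing rate of [DGPP18], which we recover here from the formula for $T$.

**Theorem 4.1.** *Let $H$ be any class of VC dimension $d\ge14$, and let $0<\gamma\le1/d$. Use the relative criterion, or the additive criterion with $\varepsilon=\gamma/2$. For every $\delta$-reliable algorithm there is a distribution $D$ with $\Delta=\gamma/2$ on which it uses at least $cd/\gamma^2$ examples on average, whereas*

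$$N(D,\delta)\le C\,\frac{\sqrt{dL}+L}{\gamma^2}.$$

*In particular, it uses at least $c(1+\sqrt{d/L})\,N(D,\delta)$ examples on average.*

**Proof.** Fix $d$ shattered points. For $v\in\{0,1\}^d$, let $D_v$ choose one of these points $x$ uniformly and give it the label $v_x$ with probability $1/2+\gamma$. A hypothesis is good for $D_v$ exactly when it differs from $v$ on at most $d/4$ of the points.

Suppose that the algorithm uses at most $N'$ examples on average under every $D_v$. Within $s=\lfloor10N'\rfloor$ examples, it then gives a good output with probability at least $0.8$.

Let $v$ be uniform. The mutual information between $v$ and $s$ examples is at most $4\gamma^2s$. A fixed hypothesis is good with probability at most $e^{-d/8}$. Fano's inequality gives $4\gamma^2s\ge d/10-\ln2\ge d/20$. Hence $N'\ge d/(800\gamma^2)$.

Now let $D=D_v$, and put $k=\lceil L\rceil$. Every critical function has $\|f\|^2\ge1/(4V)\ge\Delta^2/4$. Since $L^2(D)$ has dimension $2d$, the tensors $f^{\otimes k}$ lie in a space of dimension

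$$R=\binom{2d+k-1}{k}\le\Big(\frac{e(2d+k)}k\Big)^k .$$

Following [Wel74], apply $\operatorname{tr}A^2\ge(\operatorname{tr}A)^2/R$ to the second moment matrix $A$ of $f^{\otimes k}$ under $\pi$. This gives $\mathbb E\langle f,f'\rangle^{2k}\ge(\Delta^2/4)^{2k}/R$.

All moments of $\langle f,f'\rangle$ are nonnegative. If $T>0$, the minimizing $\pi$ therefore satisfies

$$e^k\ge M(\pi,T)\ge\frac{(T\Delta^2/4)^{2k}}{(2k)!\,R}.$$

Thus $T\le C\sqrt{k(2d+k)}/\Delta^2$. Finally $p\ge1/(4d)$, so the additive terms in Theorem 3.4 are $O(L/\gamma^2)$. This proves the bound on $N$.

The last assertion follows by division when $d\ge L$. When $d<L$, it follows from the definition of $N$. ∎

Take $\gamma=\min\{1/d,1/250\}$. Corollary 3.12 applies to these distributions, and $\Lambda=O(\sqrt K)$. The upper and lower factors therefore agree up to a constant for every class with $\ln n=O(d)$. This includes the class of all $n=2^d$ labelings of $d$ points. For an arbitrary class, they differ by a factor of at most $O(\sqrt{\ln(2/\Delta)})$.

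**2. The Lower-Order Terms**

The term $K/\Delta$ cannot in general be deleted from Theorem 3.8. Under the additive criterion, suppose that $h_0$ has accuracy 1. Seeing it succeed on $\lceil L/\varepsilon\rceil$ examples certifies it, so $N\le\lceil L/\varepsilon\rceil$. Yet, for small constant $\delta$, the lower bound of [EHKV89] and Markov's inequality show that every algorithm needs $\Omega(d/\varepsilon)$ examples on average for some such distribution.

An iterated logarithm such as $\Lambda$ is already needed to decide the sign of a single unknown bias [Far64]. That problem is the relative criterion for a class consisting of a hypothesis and its negation.

**3. What Remains Open**

We do not know whether $K$ can be replaced by $d$ for every class. We also do not know how far the term containing $p$ in Theorem 3.4 can be reduced. This term does not involve $\Delta$, but it is large when $D$ has very rare examples. In that case $T$ remains a lower bound, by Theorem 3.5, but we have not shown that it determines $N$. Theorem 3.8 does not depend on $p$.
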